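# A strongly polynomial algorithm for affine box constrained variational inequalities with a P-matrix of half-bandwidth two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the box constrained variational inequality problem (BVIP) with operator $F(x)=Mx+q$, where the data are rational and $M$ is a P-matrix. We prove that it can be solved exactly in strongly polynomial time if $M_{ij}=0$ for $j>i+2$. The lower triangle of $M$ may be dense, and no monotonicity or conditioning assumption is made. In particular, the pentadiagonal P-matrix linear complementarity problem is solvable in polynomial time. This settles the first case of a question of Gärtner and Sprecher. More generally, it suffices that, after deleting a fixed number of indices of the P-matrix, every block with rows $<i$ and columns $>i$ has rank at most one. The solution curves of the subproblems may have exponentially many pieces. We show that consecutive curves are nevertheless related by maps with polynomially many monotone parts, which we locate by means of penalized subproblems.

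*Keywords:* box constrained variational inequality; linear complementarity problem; P-matrix; band matrix; strongly polynomial algorithm

*MSC 2020:* 90C33, 65K15, 68Q25

## 1. Introduction

Box constrained variational inequalities describe equilibria in which each unknown is confined to an interval. They include the linear complementarity problem (LCP). For an affine operator $F(x)=Mx+q$, there is exactly one solution for every $q$ and every box if and only if $M$ is a P-matrix, that is, all its principal minors are positive [4], [8].

To our knowledge, no polynomial algorithm is known for this class; see [9]. Complementary pivoting can take exponentially many steps [15]. The bounds for interior point methods depend on the handicap of $M$ [12], which can be exponential in the input size [5]. Polynomial algorithms exist under extra conditions such as monotonicity [12] or nonpositive off-diagonal entries [3].

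Kebaili and Benterki [11] approximate BVIP by penalized equations and obtain an error bound for strongly monotone $F$. They also solve nonmonotone examples, and they test the method in large dimension on two families. One has a tridiagonal matrix, and the other has a triangular matrix with constant entries above the diagonal. In both families the off-diagonal blocks have very low rank. This raises the question whether such structure can replace monotonicity and give the exact solution at a cost depending only on the dimension.

The closest result is due to Gärtner and Sprecher [10]. They solve the P-matrix LCP in polynomial time for tridiagonal and Hessenberg matrices, that is, for half-bandwidth one. In [10, Section 7] they leave larger fixed bandwidths and half-bandwidths open, and illustrate the question with pentadiagonal matrices and matrices of half-bandwidth two.

We settle these two cases, for arbitrary boxes and in strongly polynomial time (Theorem 3.5). The theorem also covers P-matrices that are block Hessenberg with $2\times2$ blocks, or Hessenberg plus rank one, and it allows a fixed number of exceptional rows and columns. The question for half-bandwidth three and more remains open.

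The method is a form of shooting. The solutions of each leading subproblem form a surface, which is covered by short polygonal paths. These paths are parallel to one another except at $O(n^3)$ points. Each exceptional point is determined by a penalized subproblem with one particular finite penalty parameter. Sliding along the paths then transfers a search from one subproblem to the previous one, without branching.

We use several known ideas: quasiseparable generators [6], lexicographic perturbation [4] and Megiddo's parametric search [14]. The paths are almost complementary paths in the spirit of Lemke [13]. Handling an exponentially long curve through a few families of parallel arcs is an idea familiar from computational topology [1], [7].

Section 2 establishes the structure of the solution surfaces. Section 3 gives the algorithm and its analysis, Section 4 contains examples, and Section 5 concludes.

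We write $M[<i,>i]$ for the submatrix with rows $1,\dots,i-1$ and columns $i+1,\dots,n$. Empty products equal $1$. Rational data are given by numerators and denominators. An algorithm is *strongly polynomial* if it performs a number of arithmetic operations and comparisons polynomial in $n$, on numbers whose binary size is polynomial in that of the input.

### 1.1. The problem BVIP and the class of matrices

Let $C=\prod_{k=1}^n[l_k,u_k]\subseteq\mathbb R^n$ be a nonempty box, possibly unbounded, and let $F(x)=Mx+q$. We seek $\bar x\in C$ with

$$\langle F(\bar x),x-\bar x\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

Equivalently, $(\bar x_k,F_k(\bar x))\in N_k$ for all $k$, where

$$N_k=([l_k,u_k]\times\{0\})\cup(\{l_k\}\times[0,\infty))\cup(\{u_k\}\times(-\infty,0]),$$

and rays belonging to infinite bounds are omitted.

A *pattern* prescribes for each $k$ one of the equations $x_k=l_k$, $x_k=u_k$ or $F_k(x)=0$. For a P-matrix these equations determine one point. The pattern is *admissible* if that point solves (1.1).

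**Definition 1.1.** A square matrix $M$ is *narrow* if $\operatorname{rank}M[<i,>i]\le1$ for every $i$.

If $M_{ij}=0$ for $j>i+2$, each of these blocks has at most one nonzero entry. If $M$ is block lower Hessenberg with $2\times2$ blocks, each has at most one nonzero row or at most one nonzero column. Both classes are therefore narrow. So are lower Hessenberg matrices plus matrices of rank one, and the matrices of Examples 6 and 7 in [11]. Principal submatrices of narrow matrices are narrow. The corresponding conditions on the lower triangle are covered by reversing the order of the indices.

#### 1.1.1. Penalized subproblems

The penalty method of [11], applied to a single constraint $x_k=\beta$, replaces it by the equation

$$F_k(x)+r(x_k-\beta)=0,\qquad r>0.\tag{1.2}$$

This adds $r$ to $M_{kk}$ and preserves the P-property. We use (1.2) at a finite value of $r$ for which the subproblem decouples.

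## 2. Theoretical aspect of the problem BVIP

We first recall the standard facts about P-matrices.

**Lemma 2.1** ([4], [8]). *Let $M$ be a P-matrix. For every $y\ne0$ there is an index $k$ with $y_k(My)_k>0$. For every nonempty box and every $q$, problem* (1.1) *has a unique solution, which depends continuously on $q$.*

Suppose that we are given invertible matrices $G_j=\begin{pmatrix}a_j&b_j\\c_j&d_j\end{pmatrix}$, $j=1,\dots,n$, called *generators*, such that

$$M_{j,j+1}=a_j,\qquad M_{jk}=b_j\,d_{j+1}\cdots d_{k-2}\,c_{k-1}\quad(k\ge j+2).\tag{2.1}$$

Let $\mathcal A=\mathbb R^{n+2}$ have coordinates $(t_0,w_0,\dots,w_n)$, and let $e_i$ be the unit vector of the coordinate $w_i$. Define affine functions on $\mathcal A$ by $x_1=w_0$, $t_1=t_0$ and

$$G_j\begin{pmatrix}x_{j+1}\\t_{j+1}\end{pmatrix}=\begin{pmatrix}w_j-q_j-\sum_{k\le j}M_{jk}x_k\\t_j\end{pmatrix},\qquad j=1,\dots,n.\tag{2.2}$$

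The functions $x_k$ and $t_k$ depend only on $t_0,w_0,\dots,w_{k-1}$. Put

$$\gamma_{ki}=\partial x_k/\partial w_i,\qquad 0\le i<k\le n+1.$$

These numbers do not depend on $q$.

Let $\mathcal A_j=\{w_j=\dots=w_n=0\}$, with $\mathcal A_{n+1}=\mathcal A$. For $j\ge1$, reading (2.2) backwards shows that $(x_1,\dots,x_j,t_j)$ are affine coordinates on $\mathcal A_j$. By (2.1), there are constants $\alpha_{kj}$ such that

$$w_k=\sum_{m<j}M_{km}x_m+q_k+\alpha_{kj}x_j+b_kd_{k+1}\cdots d_{j-1}\,t_j,\qquad1\le k<j.\tag{2.3}$$

Set $l_{n+1}=0$ and $u_{n+1}=1$. For $1\le j\le n+1$ define

$$\Sigma_j=\{p\in\mathcal A_j:\ (x_k(p),w_k(p))\in N_k\text{ for }1\le k<j\},$$

$$\Gamma_j^\beta=\{p\in\Sigma_j:\ x_j(p)=\beta\},\qquad\Gamma_j=\Gamma_j^{l_j}\cup\Gamma_j^{u_j}.$$

We call $\Gamma_j^{l_j}$ and $\Gamma_j^{u_j}$ the *branches* of level $j$. Level $0$ has one branch, the line $\Gamma_0=\mathcal A_0$. An index $k\in\{1,\dots,n\}$ is a *corner* of $p$ if $w_k(p)=0$ and $x_k(p)\in\{l_k,u_k\}$.

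In this section we make the following assumptions. The proof of Theorem 3.5 reduces the general narrow case to them.

- **(A1)** $M$ is a P-matrix and $-\infty<l_k<u_k<\infty$ for all $k$.
- **(A2)** Relation (2.1) holds, $b_jd_j\det G_j\ne0$ for all $j$, and $\gamma_{ki}\ne0$ for all $i<k$.
- **(A3)** For every $j\le n+1$, each point of $\Gamma_j$ has at most one corner smaller than $j$.

**Lemma 2.2.** *The map $(x_j,t_j):\Sigma_j\to\mathbb R^2$ is a homeomorphism. Hence each branch of level $j$ is a curve parametrized by $t_j\in\mathbb R$. The solution of* (1.1) *consists of the values of $x_1,\dots,x_n$ at the point of $\Gamma_{n+1}^0$ with $t_{n+1}=0$.*

*Proof.* Fix $x_j$ and $t_j$. By (2.3), the conditions defining $\Sigma_j$ form a BVIP whose matrix is a leading principal submatrix of $M$. Apply Lemma 2.1. For $j=n+1$ and $x_{n+1}=t_{n+1}=0$, equation (2.3) reads $w_k=F_k(x)$. □

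For $1\le j\le n$ and $p\in\Gamma_j$, define the open ray with *foot* $p$ by

$$\rho_j(p)=\begin{cases}\{p+se_j:s>0\}&\text{if }x_j(p)=l_j,\\ \{p+se_j:s<0\}&\text{if }x_j(p)=u_j.\end{cases}$$

Directly from the definitions,

$$\Sigma_{j+1}=\{p\in\Sigma_j:\ l_j\le x_j(p)\le u_j\}\ \cup\bigcup_{p\in\Gamma_j}\rho_j(p).\tag{2.4}$$

The *height* of a point is the largest $i\ge1$ with $w_i\ne0$, or $0$ if there is none. A point of $\Sigma_j$ of height $i$ has the form $p'+se_i$ with $p'\in\Gamma_i$. It belongs to $\Sigma_m$ for all $m$ with $i<m\le j$.

### 2.1. Folds and the critical penalty parameter

**Definition 2.3.** A *fold of level $m$* is a point of $\Gamma_m$, of some height $i$, that has a corner $k$ with

$$i<k<m\quad\text{and}\quad\gamma_{ki}\gamma_{mi}\gamma_{mk}>0.\tag{2.5}$$

We denote by $\Phi_j$ the set of folds of level at most $j$.

**Lemma 2.4.** *Let $i,k,m$ satisfy* (2.5), *let $\beta_k\in\{l_k,u_k\}$ and $\beta_m\in\{l_m,u_m\}$, and let $\Gamma$ be a branch of level $i$. Then the affine function*

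$$g=x_m-\beta_m-\frac{\gamma_{mi}}{\gamma_{ki}}(x_k-\beta_k)\tag{2.6}$$

*maps $\Gamma$ strictly monotonically onto $\mathbb R$. Every fold equals*

$$p'+\frac{\beta_k-x_k(p')}{\gamma_{ki}}\,e_i\tag{2.7}$$

*for one such choice of $i,k,m,\beta_k,\beta_m,\Gamma$, where $p'$ is the zero of $g$ on $\Gamma$. In particular, $|\Phi_{n+1}|=O(n^3)$.*

*Proof.* Take the penalty parameter

$$r=\frac{\gamma_{mi}}{\gamma_{ki}\gamma_{mk}},$$

which is positive by (2.5). Let $\Pi\subseteq\mathcal A_m$ consist of the points

$$p=p'+se_i-r\bigl(x_k(p')+\gamma_{ki}s-\beta_k\bigr)e_k,\qquad p'\in\Gamma,\quad s\in\mathbb R.$$

By Lemma 2.2, $(t_i,s)$ maps $\Pi$ homeomorphically onto $\mathbb R^2$.

The set $\Pi$ can also be described within $\mathcal A_m$ by the following conditions:

- $(x_h,w_h)\in N_h$ for $1\le h<i$;
- $x_i$ equals the bound defining $\Gamma$, if $i\ge1$;
- $w_h=0$ for $i<h<m$, $h\ne k$;
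- $w_k+r(x_k-\beta_k)=0$.

For fixed $(x_m,t_m)$, these conditions form a BVIP, penalized as in (1.2). Its box is a single point in coordinate $i$ if $i\ge1$, and the whole line in coordinates $i+1,\dots,m-1$. Its matrix is a P-matrix. By Lemma 2.1, $(x_m,t_m)$ also maps $\Pi$ homeomorphically onto $\mathbb R^2$.

Our choice of $r$ eliminates $s$ from $x_m$:

$$x_m(p)-\beta_m=x_m(p')-\beta_m+\gamma_{mi}s-r\gamma_{mk}\bigl(x_k(p')+\gamma_{ki}s-\beta_k\bigr)=g(p').$$

In the coordinates $(t_i,s)$, each level set of $x_m$ is therefore $Z\times\mathbb R$, where $Z$ is a level set of $g$ on $\Gamma$. In the coordinates $(x_m,t_m)$ it is a line. Thus $Z$ is nonempty, connected and without interior, so it is a single point. The continuous function $g|_\Gamma$ is a bijection onto $\mathbb R$, and hence strictly monotone.

Finally, a fold of height $i$ is a point $p'+se_i$ with $p'\in\Gamma_i$, at which $x_k=\beta_k$ and $x_m=\beta_m$. Since $g$ does not depend on $w_i$, we get $g(p')=0$. The equation $x_k=\beta_k$ then gives (2.7). □

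### 2.2. The leaves of $\Sigma_j$

An *edge of index $i$*, $0\le i<j$, is a nondegenerate segment in $\Sigma_j\cap\mathcal A_{i+1}$ parallel to $e_i$.

A *chart* is a homeomorphism $(\eta,\zeta)$ from an open subset $U$ of $\Sigma_j$ onto an open rectangle, with two properties. Each set $\{\eta=\text{const}\}$, called a *plaque*, is a polygonal arc made of edges. Each edge contained in $U$ lies in a plaque.

**Lemma 2.5.** *Let $p\in\Sigma_j\setminus\Phi_j$ have height $i$. Then there is a chart $(t_i,\zeta)$ around $p$. If $p\in\Gamma_j$, one can take $\zeta=x_j$.*

*Proof.* If $i\ge1$, then $w_i\ne0$ near $p$. So in all cases, every edge near $p$ has index at least $i$, and $t_i$ is constant on it. It remains to construct coordinates $(t_i,\zeta)$ whose plaques are made of edges. We do this on $\Sigma_m$ for $m=i+1,\dots,j$ in turn.

On $\Sigma_{i+1}$ take $(t_i,w_i)$. This is a chart by (2.4) and Lemma 2.2 if $i\ge1$, and because $\Sigma_1=\mathcal A_1$ if $i=0$.

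Suppose that we have a chart of $\Sigma_m$ around $p$. If $m<j$ and $l_m<x_m(p)<u_m$, then $\Sigma_{m+1}$ and $\Sigma_m$ coincide near $p$, and we keep the chart.

Now suppose that $p\in\Gamma_m$, where $m\le j$. By (A3) there are two cases.

1. The point $p$ has no corner between $i$ and $m$. The current chart is $(t_i,w_i)$, and $x_m$ has slope $\gamma_{mi}\ne0$ along each plaque.
2. The point $p$ has exactly one corner $k$ between $i$ and $m$. By the construction below, the current chart is $(t_i,x_k-w_k)$. Each plaque consists of an edge of index $i$ and an edge of index $k$. The slopes of $x_m$ with respect to $x_k-w_k$ on these edges are $\gamma_{mi}/\gamma_{ki}$ and $-\gamma_{mk}$. They have the same sign, because $p$ is not a fold.

In both cases $x_m$ is strictly monotone along every plaque. Thus $(t_i,x_m)$ is continuous and injective near $p$. By invariance of domain, it is a chart on a smaller neighborhood. For $m=j$ this proves the last assertion.

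For $m<j$, formula (2.4) describes $\Sigma_{m+1}$ near $p$. We keep the half of the rectangle on the feasible side of the line $x_m=x_m(p)$, and attach an edge of index $m$ at each point of that line. Consequently $(t_i,x_m-w_m)$ is a chart of $\Sigma_{m+1}$ around $p$. □

The plaques are determined by the edges, so the charts are compatible. They define a continuous foliation of $\Sigma_j\setminus\Phi_j$. Its *leaves* are the maximal polygonal curves obtained by joining plaques.

**Lemma 2.6.** *Let $j\ge2$. No leaf of $\Sigma_j\setminus\Phi_j$ is a closed curve, and every leaf has at most $2j-1$ straight pieces. At each of its two ends, a leaf either converges to a point of $\Phi_j$ or goes to infinity along a ray $\rho_{j-1}(p')$ with $p'\in\Gamma_{j-1}$.*

*Proof.* Consecutive straight pieces have different indices. Where pieces of indices $i<m$ meet, we have $w_m=0$. On a piece of index $m$, the coordinate $w_m$ vanishes at no more than one point. Hence no piece has two neighbors of smaller index.

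The sequence of indices therefore has no interior local maximum. It cannot be cyclic, and it consists of a strictly decreasing part followed by a strictly increasing part. Since the indices lie in $\{0,\dots,j-1\}$, its length is at most $2j-1$.

A bounded end has a limit in the closed set $\Sigma_j$. If this limit were not in $\Phi_j$, Lemma 2.5 would prolong the leaf. An unbounded end cannot have index $i<j-1$, since $x_{j-1}$ is bounded on $\Sigma_j$ and $\gamma_{j-1,i}\ne0$. It thus has index $j-1$ and lies on a ray $\rho_{j-1}(p')$. □

### 2.3. Passing from $\Gamma_j$ to $\Gamma_{j-1}$

Let $j\ge2$. Call a leaf *singular* if one of its ends converges to a point of $\Phi_j$. Let $B_j\subset\Gamma_j$ consist of

- the points of $\Phi_j\cap\Gamma_j$;
- the points of $\Gamma_j$ lying on singular leaves;
- one arbitrarily chosen point on each of the two branches.

The connected components of $\Gamma_j\setminus B_j$ are the *laps* of level $j$.

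For $p\in\Gamma_j\setminus B_j$, leave $p$ along its leaf in the direction in which $x_j$ initially increases. This direction is well defined by Lemma 2.5. By Lemma 2.6, the leaf eventually goes to infinity along a ray $\rho_{j-1}(p')$. We put $\pi_j(p)=p'$.

The following theorem is the basis of the algorithm.

**Theorem 2.7.** *Let* (A1), (A2) *and* (A3) *hold, and let $2\le j\le n+1$. Then $|B_j|=O(n^5)$, and $\pi_j$ maps every lap homeomorphically onto an open interval of a branch of level $j-1$.*

*Proof.* There are $O(n^3)$ folds. A leaf can approach a fold only in one of the $2j$ directions $\pm e_i$, and the direction determines the leaf. So there are $O(n^4)$ singular leaves, each with $O(n)$ straight pieces. Since $\gamma_{ji}\ne0$, a piece meets each branch at most once. This bounds $|B_j|$.

Let $p$ belong to a lap and have height $i$. Choose a point $p''$ on the final ray, beyond $p$. The arc of the leaf from $p$ to $p''$ is compact and avoids $\Phi_j$. Cover it by a finite chain of charts that avoid $\Phi_j$. Take $(t_i,x_j)$ as the first chart and $(t_{j-1},w_{j-1})$ as the last.

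Near a point of the arc shared by two consecutive charts, the change of coordinates maps plaques to plaques. The first coordinate of one chart is therefore a continuous, strictly monotone function of the first coordinate of the other. Composing these functions gives a local homeomorphism from the plaques near $p$ to the plaques near $p''$. This is the holonomy along the arc [2].

In the first chart, $\Gamma_j$ is the line $x_j=x_j(p)$, which meets each plaque once. Leaves that start from nearby points of this line, with $x_j$ increasing, follow the chain of charts. They enter the last chart moving away from the feet of their rays. These open rays contain no point of $\Phi_j$, because their points have height $j-1$. So the leaves continue along them to infinity. In the last chart, $t_{j-1}$ is the parameter of the foot. Hence $\pi_j$ is a local homeomorphism at $p$.

A lap is an interval, so its image lies in a single branch. A local homeomorphism from an interval to a line is strictly monotone and has an open image. □

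## 3. The algorithm and its complexity

We first describe the algorithm under (A1)–(A3). Each branch of level $j$ is ordered by $t_j$.

### 3.1. Algorithm

The procedure ROOT receives a branch $\Gamma$ of level $i$ and an affine function $g$ that increases strictly along $\Gamma$ and has a zero $p_i^*$ there. It returns this zero. Branches of levels $0$ and $1$ are straight lines, so for $i\le1$ it solves one linear equation. For $i\ge2$ it builds tests $T_m$ that tell on which side of a target $p_m^*$ a given point lies.

**Procedure ROOT$(\Gamma,g)$**

1. Put $T_i(p)=\operatorname{sign}g(p)$.
2. For $m=i,i-1,\dots,2$:
   - Use $T_m$ to locate $p_m^*$ among the sorted points of $B_m$ on its branch. If it is one of them, go to step 4.
   - Otherwise let $J_m$ be the lap containing $p_m^*$, and let $y_m$ be a stored sample point of $J_m$. Put $\sigma_m=1$ if $\pi_m$ increases on $J_m$, and $\sigma_m=-1$ if it decreases.
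   - The next target is the still unknown point $p_{m-1}^*=\pi_m(p_m^*)$. On the branch containing $\pi_m(y_m)$, define

$$T_{m-1}(p)=\begin{cases}\sigma_mT_m(\hat p)&\text{if }p=\pi_m(\hat p)\text{ with }\hat p\in J_m,\\ \operatorname{sign}\bigl(t_{m-1}(p)-t_{m-1}(\pi_m(y_m))\bigr)&\text{if }p\notin\pi_m(J_m).\end{cases}\tag{3.1}$$

3. Find $p_1^*$ on its straight branch by parametric search with the test $T_1$ (Lemma 3.2).
4. Starting from the target found, apply the inverses of the maps $\pi_m|_{J_m}$ successively, and return $p_i^*$.

**Begin algorithm**

1. **Initialization.** Compute the functions (2.2). Put $\Phi_1=\emptyset$ and $j=2$.
2. **Iteration.**
   - For each choice of data in Lemma 2.4 with $m=j$, find the zero of $g$ by ROOT$(\Gamma,\pm g)$. Keep the point (2.7) if it is a fold. Together with $\Phi_{j-1}$, these points form $\Phi_j$.
   - Trace the leaves issuing from $\Phi_j\cap\Sigma_j$. Compute and sort $B_j$.
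   - For each lap of level $j$, store two distinct sample points and their images under $\pi_j$.
3. **If** $j=n+1$, **then** return the values of $x_1,\dots,x_n$ at ROOT$(\Gamma_{n+1}^0,t_{n+1})$. **Otherwise** increase $j$ by one and repeat step 2.

**End algorithm**

### 3.2. Comments on the algorithm

- The sign in $\pm g$ and the signs $\sigma_m$ are read from the sample points. On a straight branch any two points serve.
- The branches are never stored. Only polynomially many of their points are kept.
- Evaluating $T_{m-1}$ requires at most one evaluation of $T_m$. The costs of the levels therefore add.
- ROOT never calls itself. Results of earlier calls enter only as stored points.

### 3.3. Complexity of the algorithm

We regard $M$, the generators and the box as fixed rational data, and $q$ as a variable input.

**Definition 3.1.** An *affine routine* handles its real inputs only by additions, multiplications by rational coefficients, additions of rational constants, and sign tests. The coefficients and constants are computed from the fixed data and the outcomes of earlier tests. The routine is *efficient* if its total number of operations is polynomial in $n$, and all numbers used to compute the coefficients and constants have size polynomial in that of the fixed data.

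Along any run of an efficient affine routine, each intermediate value is an affine form in the inputs whose coefficients have polynomial size. Indeed, the product of all denominators used is a common denominator, and each operation increases the logarithm of the largest coefficient by a polynomially bounded amount. On rational inputs such a routine is therefore strongly polynomial.

The next lemma is Megiddo's parametric search [14], in the form that we need.

**Lemma 3.2.** *Suppose that an efficient affine routine, given an input $y$ and any $\tau\in\mathbb R$, returns $\operatorname{sign}(\tau-\tau^*(y))$ in at most $K$ operations. Then $\tau^*(y)$ can be computed by an efficient affine routine in $O(K^2)$ operations.*

*Proof.* Simulate the routine at the unknown point $\tau^*$, storing each value in the form $v+\alpha\tau$. The slopes $\alpha$ have polynomial size and depend only on the fixed data and earlier test outcomes. A test with $\alpha=0$ is decided directly. For a test with $\alpha\ne0$, run the original routine at $-v/\alpha$. This either finds $\tau^*$ or determines the sign of $v+\alpha\tau^*$.

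If the simulation ended without finding $\tau^*$, all its tests would have the same outcomes on a neighborhood of $\tau^*$. The routine would return $0$ throughout that neighborhood, which is impossible. □

**Lemma 3.3.** *Assume* (A1)–(A3), *let $j\ge2$, and let $\Phi_j$ be known. Efficient affine routines perform the following tasks.*

1. *Trace a leaf from a given point of $\Sigma_j$ in a given edge direction, and list its intersections with $\Gamma_j$.*
2. *Find a point on a given branch of level $j$.*
3. *Given a point $p$ of that branch and $\tau\ne t_j(p)$, find two distinct points of the branch with parameters strictly between $t_j(p)$ and $\tau$.*
4. *Evaluate $\pi_j$. Given a lap $J$ and $p'\in\Gamma_{j-1}$, find the preimage of $p'$ in $J$, or decide that there is none.*

*Proof.* (1) Let $p\in\Sigma_j$ have height at most $i$, where $i<j$. The point $p+se_i$ belongs to $\Sigma_j$ exactly when

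$$l_k\le x_k(p)+\gamma_{ki}s\le u_k\qquad(i<k<j)$$

and, if $i\ge1$, also $(x_i(p),w_i(p)+s)\in N_i$. These conditions define an interval of values of $s$, which a ratio test computes. In this way we find all edge directions at $p$ and the maximal edges along them.

An interior point of an edge has no corner between its height and $j$, so it is not in $\Phi_j$. At the end of a maximal edge, we have either reached $\Phi_j$ or, by Lemma 2.5, there is exactly one other edge direction. By Lemma 2.6 we stop after $O(n)$ pieces, at a total cost of $O(n^3)$. Each intersection with $\Gamma_j$ is found from one linear equation.

(2) In (2.3), the coefficient of $t_j$ is nonzero for every $k<j$. Put $x_k=l_k$ if it is positive and $x_k=u_k$ if it is negative. Then all $w_k$ have the required signs as soon as $t_j$ exceeds the largest of $j-1$ explicit affine expressions in $q$.

(3) Consider the subproblem (2.3) with $x_j$ fixed. Each of its patterns is admissible on a closed, possibly empty, interval of values of $t_j$. This interval is found by solving a linear system with a principal submatrix of $M$. By (A3), at most two patterns are admissible at $p$, and they can be read from $p$. The finitely many other intervals do not contain $t_j(p)$, so the intervals of these patterns cover a neighborhood of $t_j(p)$. One of them extends towards $\tau$, and we choose the two points in it.

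(4) To evaluate $\pi_j$, use (1). To invert it, trace the leaf containing $\rho_{j-1}(p')$. Look for an intersection with $J$ at which $x_j$ increases in the direction leading to the infinite end of this ray. By Theorem 2.7 there is at most one. □

**Theorem 3.4.** *Under* (A1) *and* (A2), *the algorithm is an efficient affine routine that returns the solution of* (1.1) *for every real $q$ satisfying* (A3).

*Proof.* First consider a call of ROOT at level $i$, when the levels up to $i$ have been processed. We claim that

$$T_m(p)=\operatorname{sign}\bigl(t_m(p)-t_m(p_m^*)\bigr)$$

on the branch containing $p_m^*$. This holds for $m=i$ because $g$ increases strictly.

Suppose that it holds for $m$. If $p\in\pi_m(J_m)$, the first line of (3.1) is correct by Theorem 2.7. Otherwise $p$ lies outside an interval containing both $p_{m-1}^*$ and $\pi_m(y_m)$. It is then on the same side of both, so the second line is correct. This proves the claim, and ROOT returns the required zero.

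An evaluation of any test $T_m$ traces $O(n)$ leaves and costs $O(n^4)$ operations. Step 2 of ROOT makes $O(n\log n)$ evaluations, using bisection in the sorted lists. A branch of level $1$ depends affinely on its parameter, so Lemma 3.2 applies in step 3, with $q$ and the stored points as the input $y$. Hence ROOT is an efficient affine routine using $O(n^8)$ operations. The bound on its coefficients is the same for every call, since earlier results occur only as inputs.

At iteration $j$, ROOT is called only at levels $i\le j-2$, which have already been processed. By Lemma 2.4, the iteration finds all folds of level $j$. Lemma 3.3 then gives $B_j$, the sample points and their images. Here we use that every lap has an endpoint in $B_j$.

In total there are $O(n^3)$ calls of ROOT and polynomially many other uses of Lemma 3.3. The final call returns the solution by Lemma 2.2. □

We now remove the auxiliary assumptions and prove the main result.

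**Theorem 3.5.** *Fix an integer $s\ge0$. There is a strongly polynomial algorithm that computes the exact solution of* (1.1) *from the following input:*

- *a rational P-matrix $M$ and a rational vector $q$;*
- *a nonempty box with rational or infinite bounds;*
- *a set $S$ of at most $s$ indices such that deleting the rows and columns in $S$ leaves a narrow matrix.*

*In particular, BVIP and LCP are solvable in strongly polynomial time for all rational P-matrices with $M_{ij}=0$ for $j>i+2$.*

*Proof.* The proof has five steps.

*Step 1: normalization.* Eliminate the variables with $l_k=u_k$. Scale $x$ and $F$ so that all finite data are integers, and let $\Delta\ge1$ bound their absolute values. Cramer's rule, applied to an admissible pattern, gives

$$|\bar x_k|\le(n+1)!\,\Delta^{n+1}.$$

Replace the infinite bounds by $\pm2(n+1)!\,\Delta^{n+1}$. The point $\bar x$ lies in the smaller box and is still the solution. Now (A1) holds. Increase $\Delta$ so that it also bounds the new data.

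*Step 2: small changes of $M$ are harmless.* Put

$$\eta=\frac1{(n+3)!\,(\Delta+1)^n},$$

and let $\widetilde M$ differ from $M$ by at most $\eta$ in each entry. We show that $\widetilde M$ is a P-matrix, and that every pattern admissible for $(\widetilde M,q)$ is admissible for $(M,q)$.

Let $I$ be the set of indices at which a pattern prescribes $F_k=0$. After multiplication by $\det M_{II}$, each admissibility condition takes the form $Q(M,q,l,u)\ge0$. By Cramer's rule and the Schur determinant formula, $Q$ is a sum of at most $(n+2)!$ monomials with coefficients $\pm1$ and degree at most $n+1$. The same is true of every principal minor.

Replacing $M$ by $\widetilde M$ changes such a polynomial by at most

$$(n+2)!\,(n+1)(\Delta+1)^n\eta<1.$$

Its value at the original data is an integer. So positive minors remain positive and violated conditions remain violated. This proves both assertions.

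*Step 3: obtaining* (A2). In this step and the next, $M$ denotes the narrow submatrix and $n$ its order. We keep the number $\eta$ from Step 2.

Let $\nu_j=(\nu_{jk})_{k>j}$ be a nonzero row of $M[<j,>j]$, or zero if there is none. For $j\le n-2$, each of the vectors $(M_{jk})_{k>j+1}$ and $(\nu_{jk})_{k>j+1}$ is zero or a row of $M[<j+1,>j+1]$. By narrowness, they equal $b_j\nu_{j+1}$ and $d_j\nu_{j+1}$ for suitable $b_j,d_j$. Put $a_j=M_{j,j+1}$ and $c_j=\nu_{j,j+1}$ for $j<n$, and set all undetermined entries to zero. Then (2.1) holds.

Let $H\ge1$ bound the absolute values of these entries, and put $\eta'=\eta/(n(H+1)^n)$. Replace every zero $b_j$ or $d_j$ by $\eta'$. If $G_j$ is then singular, add $\eta'$ to $a_j$. Now $b_jd_j\det G_j\ne0$. Redefine the strict upper triangle by (2.1). Each entry changes by at most $\eta$.

It remains to make the numbers $\gamma_{ki}$ nonzero. We have $\gamma_{10}=1$ and $\gamma_{j+1,j}=d_j/\det G_j\ne0$. For $i<j$, equation (2.2) gives

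$$\gamma_{j+1,i}=-\frac{d_j\gamma_{ji}}{\det G_j}\,M_{jj}+\text{terms independent of }M_{jj},\dots,M_{nn}.$$

Once all $\gamma_{ji}$ are nonzero, at most $j$ values of $M_{jj}$ make some $\gamma_{j+1,i}$ vanish. For $j=1,\dots,n$ in turn, add to $M_{jj}$ one of the numbers $h\eta/n$, $h=0,\dots,n$, so as to avoid these values.

We obtain a matrix $\widetilde M$ that satisfies (A2) and is within $\eta$ of $M$ in each entry. The construction is strongly polynomial.

*Step 4: removing* (A3). We work with $\widetilde M$. Fix a branch of level $j\ge3$, a pattern on $\{1,\dots,j-1\}$, and two corners together with their bounds. The pattern leaves one free parameter in each pair $(x_k,w_k)$, and the corners fix two of these parameters. Together with $t_j$, there remain $j-2$ parameters. By (2.3), the vector $(q_1,\dots,q_{j-1})$ is an affine function of them.

Thus (A3) can fail only when $q$ lies in a finite union of proper affine subspaces. For any real $q$, it holds for

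$$q(\varepsilon)=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$$

whenever $\varepsilon>0$ is sufficiently small.

Run the routine of Theorem 3.4 on $q(\varepsilon)$ with $\varepsilon$ as a symbol. Since the routine is affine, every value is a polynomial in $\varepsilon$ of degree at most $n$. Its sign is taken to be that of its first nonzero coefficient. Every finite part of this run agrees with the actual run for all small $\varepsilon>0$. The run therefore stops within the same bound and returns the solution for all small $\varepsilon>0$. By the continuity in Lemma 2.1, setting $\varepsilon=0$ in the output gives the solution for $q$.

We have obtained an efficient affine routine for the perturbed narrow submatrix that is valid for every real $q$.

*Step 5: restoring the indices in $S$.* Return to the full matrix $\widetilde M$, in which only the narrow submatrix has been changed. Suppose that we have an efficient affine routine for a principal submatrix, and that we wish to add an index $k$.

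For $\tau\in\mathbb R$, fix $x_k=\tau$ and solve for the other variables with this routine. Call the resulting vector $x(\tau)$, and let $\varphi(\tau)$ be the $k$th component of the operator at $x(\tau)$. The function $\varphi$ is continuous.

For $\tau\ne\tau'$, put $\delta=x(\tau)-x(\tau')$, extended by zero on the indices not yet restored. Each $N_h$ is a nonincreasing curve, so $\delta_h(\widetilde M\delta)_h\le0$ for $h\ne k$. Lemma 2.1 then gives

$$(\tau-\tau')\bigl(\varphi(\tau)-\varphi(\tau')\bigr)>0.$$

Hence $\varphi$ increases strictly. If $\varphi(l_k)\ge0$, the solution is $x(l_k)$. If $\varphi(u_k)\le0$, it is $x(u_k)$. Otherwise it is $x(\tau^*)$, where $\tau^*$ is the zero of $\varphi$, which Lemma 3.2 finds.

After at most $s$ such steps we have an efficient affine routine for $\widetilde M$, since $s$ is fixed. Read an admissible pattern from its output. By Step 2, this pattern is admissible for the original problem, and one linear system gives $\bar x$ exactly. □

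## 4. Examples

The following examples can be checked by hand.

### 4.1. Examples with fixed sizes

**Example 1.** Let $C=[0,1]^2$ and

$$M=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-\frac12\end{pmatrix},\qquad G_1=\begin{pmatrix}1&1\\2&1\end{pmatrix},\qquad G_2=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Equation (2.2) gives

$$x_2=t_0+w_0-w_1-1,\qquad x_3=w_0-w_1+w_2-\tfrac12.$$

The triples satisfying (2.5) are $(0,2,3)$ and $(1,2,3)$. For both, the critical penalty parameter is $r=1$, and $g=-t_0+\text{const}$ on the lower branch.

Write $\tau=t_3$ on $\Gamma_3^0$. There $x_2$ is the projection of $\frac12-\tau$ onto $[0,1]$, and $t_0=2x_2+\tau$. The function $t_0$, which is constant on leaves, changes direction at the two folds $\tau=\pm\frac12$. The singular leaves also meet this branch at $\tau=-\frac52,-\frac32,\frac32$. The solution $\bar x=(\frac12,\frac12)$ corresponds to $\tau=0$, between the two folds.

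**Example 2.** For $K>2$, let

$$M=\begin{pmatrix}1&K&0\\0&1&K\\K&0&1\end{pmatrix}.$$

Its proper principal minors equal $1$ and its determinant is $1+K^3$, so it is a P-matrix. It has eigenvalues with real part $1-K/2<0$, so no positive diagonal scaling makes it monotone. Pentadiagonal P-matrices can contain such blocks with $K$ arbitrarily large. The operation bound in Theorem 3.5 does not depend on $K$.

### 4.2. An example with variable size

**Example 3.** Let $n=2N+1$ and $C=[0,1]^n$. Put $F_n(x)=x_n-\tau$ and, for $k=1,\dots,N$,

$$F_{2k-1}(x)=x_{2k-1}+2x_{2k}-2x_{2k+1},\qquad F_{2k}(x)=x_{2k}-2x_{2k+1}+1.$$

The matrix is a pentadiagonal P-matrix. For $\tau\in[0,1]$, the solution satisfies $x_n=\tau$ and

$$x_{2k-1}=\min\{2x_{2k+1},\,2-2x_{2k+1}\}.$$

Thus $x_1$ alternates between $0$ and $1$ at the points $\tau=i/2^N$, and the solution curve has at least $2^N$ pieces. By continuity, these oscillations persist when sufficiently small entries are added below the diagonal.

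### 4.3. Comments

Example 3 shows that listing the pieces of the solution curves cannot give a polynomial algorithm for pentadiagonal matrices. Theorem 2.7 avoids this because it counts only the laps of the map between two consecutive levels. Each call of ROOT selects just one lap at each level.

## 5. Conclusion

We have shown that affine box constrained variational inequalities with a rational P-matrix of half-bandwidth two can be solved exactly in strongly polynomial time. The same holds for narrow P-matrices bordered by a fixed number of rows and columns, provided that the full matrix is a P-matrix. The penalty formulation enters through finitely many critical parameters, at which subproblems decouple and reveal all the folds.

The polynomial bound has high degree, and we have not implemented the method. For half-bandwidth three, the branches become two-dimensional and the order used in (3.1) is no longer available. That case of the question in [10] is not settled here.
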